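# Inference on Optimal Allocations beyond the Margin Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Under the usual margin assumption, existing root-$n$ inference on the value of an optimal allocation asks black-box outcome regressions to converge at rate $o(n^{-1/4})$ in supremum norm or $o(n^{-3/8})$ in root mean square. We show that the exponent $3/8$ is needed to learn a good allocation, but that the value can be learned from a less accurate first stage. Our estimator subsidizes the treatments, evaluates the plug-in rule at each subsidy, and extrapolates to subsidy zero. Suppose that the value has smoothness $\beta$ as a function of the subsidy; the margin assumption gives $\beta=2$. Then a root mean square error $o(n^{-1/4-1/(4\beta)})$, together with the usual product rate, yields the expansion of an oracle who knows the optimal rule. In the analytic case the requirement is $o(n^{-1/4}(\log n)^{-1/2})$. Minimax lower bounds show that both thresholds are exact. The results cover any fixed number of treatments, hold uniformly in the welfare weights, and extend to several budget constraints.

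Keywords: Optimal treatment allocation, Debiased machine learning, Margin assumption, Extrapolation, Lagrangian duality, Minimax rates

JEL Codes: C13, C14, C44

## 1 Introduction

A planner who divides scarce treatments among a population faces two statistical tasks. One is to decide who gets what. The other is to say how much welfare the best allocation would deliver, which tells whether personalization or a larger budget is worth its cost. The second task is usually solved through the first, by learning a rule and evaluating it on fresh data. In this paper we show that the second task can be strictly easier, and we determine by how much.

Let $X$ be the observed characteristics and $g_j(X)\in\mathbb R^d$ the mean outcome vector under treatment $j\in\{0,\dots,J\}$. Let $\Phi$ be the set of critical functions, that is, measurable maps from characteristics to probability vectors. For welfare weights $\lambda\in\mathbb R^d$, the social welfare potential is

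$$\gamma(\lambda):=\sup_{\phi\in\Phi}\mathbb E\Big[\sum_{j}\phi_j(X)\langle\lambda,g_j(X)\rangle\Big]=\mathbb E\max_j\,\langle\lambda,g_j(X)\rangle. \tag{1}$$

When some outcome coordinates are costs, $\gamma$ also gives the Lagrangian dual of the budget-constrained problem.

Our starting point is Theorem 6.3.1 of Feng (2025). It states that the doubly robust evaluation $\hat\gamma$ of the plug-in rule has the *oracle expansion*

$$\sqrt n\,\big(\hat\gamma(\lambda)-\gamma(\lambda)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_\lambda(O_i)-\gamma(\lambda)\big)+o_{\mathbb P}(1), \tag{2}$$

where $\psi_\lambda$ is the doubly robust score of the true optimal rule. That theorem fixes $\lambda$, imposes a margin assumption of order one, and needs first-stage errors $o(n^{-1/4})$ in supremum norm. Its extension to constraints, called triple machine learning, is treated heuristically there. Guarantees for machine learners are mostly in mean square, and in that norm the best available requirement under the same margin assumption is $o(n^{-3/8})$.

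We go below this rate by a perturbation. Pay a subsidy $tj$ for treatment $j$ and consider

$$\gamma(\lambda,t):=\mathbb E\max_j\,\{\langle\lambda,g_j(X)\rangle+tj\}. \tag{3}$$

If the first stage has root mean square error $\varepsilon$, the regret of the plug-in rule can be of order $\varepsilon^{4/3}$ at a given $t$. Its integral over $t$, however, is always $O(\varepsilon^2)$. We therefore estimate the curve $t\mapsto\gamma(\lambda,t)$ and recover its value at zero from a signed average. A single scalar $t$ suffices for any number of treatments.

Let $\delta$ be the root mean square error of the propensity scores. We prove that the minimax risk for $\gamma(\lambda)$ is of order $n^{-1/2}+\varepsilon\delta$ plus the middle entry of the following table. Given $\delta\to0$ and $\varepsilon\delta=o(n^{-1/2})$, the last entry is necessary and sufficient for some estimator to satisfy (2) uniformly over the model.

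| Regularity of $t\mapsto\gamma(\lambda,t)$ | Additional risk | Condition for (2) |
|---|---|---|
| Margin assumption of order one ($\beta=2$) | $\varepsilon^{4/3}$ | $\varepsilon=o(n^{-3/8})$ |
| Smoothness $\beta>2$ | $\varepsilon^{2\beta/(\beta+1)}$ | $\varepsilon=o(n^{-1/4-1/(4\beta)})$ |
| Analytic | $\varepsilon^2\log(2/\varepsilon)$ | $\varepsilon=o(n^{-1/4}(\log n)^{-1/2})$ |

Sufficiency in the first row is known. The other two rows are our main contribution. Their smoothness condition concerns the distribution of the scores, and $g_j$ may be an arbitrarily rough function of $x$. With two treatments, for example, a conditional treatment effect whose density is Lipschitz near zero gives $\beta=3$ and the threshold $n^{-1/3}$.

The same thresholds give inference for the constrained problem. We also show that, even in the analytic case, every learned rule has worst-case regret at least of order $\varepsilon^{4/3}$. Hence there is a range of first-stage rates in which the optimal value is estimated as well as by the oracle, although no rule can be guaranteed to come within $O(n^{-1/2})$ of it.

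## 2 Literature

Inference on optimal values commonly rests on comparison inequalities for plug-in rules (Audibert and Tsybakov, 2007; Qian and Murphy, 2011). Under a margin assumption of order $\alpha$, an $L^r$ error $\varepsilon$ gives regret

$$O\big(\varepsilon^{r(1+\alpha)/(r+\alpha)}\big). \tag{4}$$

Luedtke and van der Laan (2016a) and Shi et al. (2020) use bounds of this kind and allow ties between treatments. The supremum-norm version underlies Feng (2025); see also Feng et al. (2026a) and Khandamiryan and Semenova (2026). Feng et al. (2026b) use a margin assumption for the volume under the ROC surface.

A second strand smooths the maximum (Park, 2024; Levis et al., 2025; Whitehouse et al., 2026). The closest result is Theorem 3.3 of Whitehouse et al. (2026), which covers several treatments and ties. For gaps with bounded density, it takes an inverse temperature $b_n\gg n^{1/4}$ and an $L^2$ error $o(n^{-1/4}b_n^{-1/2})$. This is again the threshold $n^{-3/8}$ given by (4).

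Constrained problems with two treatments are studied by Luedtke and van der Laan (2016b), Qiu et al. (2022) and Feng et al. (2026a). Sverdrup et al. (2023) treat Qini curves with several arms. Our passage from the potential to the constrained value follows the argument of Shapiro (1991) for stochastic programs.

Two ingredients of our estimator are classical. That squared error is a mixture of threshold losses is the representation of Schervish (1989), and Lemma 6.1.1 is a multi-treatment inequality of that type. Removing smoothing bias by higher-order kernels is standard; see Horowitz (1992) for indicator objectives. Levy and van der Laan (2018) apply kernel smoothing to the distribution function of the conditional treatment effect, with a remainder bounded in supremum norm. We know of no earlier result that improves on the rate (4) for the optimal value by using smoothness of the score distribution alone.

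Our lower bounds are set in the structure-agnostic model of Balakrishnan et al. (2023). The product term $\varepsilon\delta$ is known there for average treatment effects (Jin and Syrgkanis, 2024), and random-sign mixtures are a familiar tool (Robins et al., 2009). Bonvini et al. (2024) add a different low-dimensional smoothness condition to that model, for the average treatment effect.

## 3 Synopsis

Section 4 gives the model and the estimators. Section 5 relates our smoothness condition to the margin assumption and to regular decision boundaries. Section 6 proves the upper bounds, of which Theorems 6.2.1 and 6.2.2 are the main ones. Section 7 proves the lower bounds.

The gain over (4) requires more than the margin assumption, and the case $\beta=2$ of Theorem 7.1.1 shows that this is unavoidable. The lower bounds concern black-box first stages and do not exclude better rates when $g$ has known structure. We do not study adaptation to unknown $\beta$ or finite-sample performance.

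## 4 On the Subsidized Potential

### 4.1 Basic Settings

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(X,D,Y)\sim P$, with $D\in\{0,\dots,J\}$, $J\geqslant1$ and $Y\in\mathbb R^d$. Write

$$p_j(x)=\mathbb P(D=j\mid X=x),\qquad g_j(x)=\mathbb E(Y\mid X=x,D=j).$$

Under unconfoundedness, $g_j$ is the conditional mean of the $j$-th potential outcome. The objective $\sum_j\lambda_j\phi_jg_j$ of Feng (2025) is the case $d=J+1$, with the scalar outcome stored in coordinate $D$ and zeros elsewhere. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

The first stage $(\hat g,\hat p)$ comes from an independent sample, and we treat it as fixed.

**Assumption 4.1.1.** *For a constant $B\geqslant1$, we have $|g_j|,|\hat g_j|\leqslant B$, $\;p_j,\hat p_j\geqslant1/B$ and $\mathbb E(|Y|^2\mid X,D)\leqslant B^2$. All weights satisfy $|\lambda|\leqslant B$.*

**Assumption 4.1.2.** *For some $r\in[2,\infty]$, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$,*

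$$\big\|\max_j|\hat g_j-g_j|\big\|_{L^r(P)}\leqslant\varepsilon,\qquad \big\|\max_j|\hat p_j-p_j|\big\|_{L^2(P)}\leqslant\delta.$$

Define the upper envelope

$$H_\lambda(x,t)=\max_j\{\langle\lambda,g_j(x)\rangle+tj\},$$

and let $j_\lambda(x,t)$ be the largest maximizing index. Define $\hat j_\lambda(x,t)$ in the same way from $\hat g$. The function $H_\lambda(x,\cdot)$ is convex and piecewise affine, with at most $J$ kinks. Its right derivative is $j_\lambda(x,\cdot)$. Therefore

$$\gamma(\lambda,t)=\gamma(\lambda)+\int_0^t\mathbb E\,j_\lambda(X,s)\,ds. \tag{5}$$

Let $\Lambda$ be a compact set of weights, possibly a single point. We use one of two regularity conditions.

**Assumption 4.1.3.** *There are $\alpha>0$, $\beta\geqslant1+\alpha$ and $L<\infty$ such that, for each $\lambda\in\Lambda$:*

*(a) $\mathbb P\{j_\lambda(X,t)\neq j_\lambda(X,0)\}\leqslant Lt^\alpha$ for $t\in[0,1]$;*

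*(b) some polynomial $q_\lambda$ of degree less than $\beta$ satisfies $|\gamma(\lambda,t)-q_\lambda(t)|\leqslant Lt^\beta$ for $t\in[0,1]$.*

**Assumption 4.1.3′.** *There are $t_0\in(0,1/8]$ and $L<\infty$ such that, for each $\lambda\in\Lambda$, the restriction of $\gamma(\lambda,\cdot)$ to $[-t_0,t_0]$ extends to a holomorphic function bounded by $L$ on $\{|z|<2t_0\}$.*

Assumption 4.1.3 is one-sided. At a single $\lambda$ it allows ties with positive probability. With the usual conventions for $r=\infty$, set

$$\theta=1-\alpha\Big(1-\frac2r\Big),\qquad \kappa=\frac{2\beta}{\beta+\theta}. \tag{6}$$

Note that $\beta+\theta\geqslant2+2\alpha/r$. Below, $C$ denotes constants that depend only on $J,d,B,L,\alpha,\beta,r,t_0$.

### 4.2 The Extrapolation Approach

The doubly robust scores are

$$\hat\Gamma_j=\hat g_j(X)+\frac{1(D=j)}{\hat p_j(X)}\big(Y-\hat g_j(X)\big),$$

and $\Gamma_j$ is the same expression with $(g,p)$. Put

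$$\hat\xi_{\lambda,t}=\langle\lambda,\hat\Gamma_{\hat j_\lambda(X,t)}\rangle+t\,\hat j_\lambda(X,t),\qquad \psi_\lambda=\langle\lambda,\Gamma_{j_\lambda(X,0)}\rangle.$$

The estimator of Feng (2025) is $\mathbb P_n\hat\xi_{\lambda,0}$. For a kernel $k$ supported in $[-1,1]$ with $\int k=1$, ours is

$$\hat\gamma(\lambda)=\mathbb P_n\hat f_\lambda,\qquad \hat f_\lambda=\int k(t)\,\hat\xi_{\lambda,t}\,dt. \tag{7}$$

It gives treatment $j$ the weight $\int k(t)1\{\hat j_\lambda(x,t)=j\}\,dt$. These weights sum to one but may be negative, so they need not form a critical function. The first stage is fitted only once.

**The smooth kernel.** By the Riesz representation theorem, there is a polynomial $K$ with $\int_1^2K(u)q(u)\,du=q(0)$ for all polynomials $q$ of degree less than $\beta$. For $\beta=2$ one can take $K(u)=28-18u$. Under Assumption 4.1.3 we use

$$k(t)=h^{-1}K(t/h)\,1(h\leqslant t\leqslant2h),\qquad 4B\varepsilon^{r/(r+\alpha)}\leqslant h\leqslant\tfrac13. \tag{8}$$

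**The analytic kernel.** For an integer $N\geqslant1$, let

$$F_N(y)=\frac{\sin^2(Ny/2)}{2\pi N\sin^2(y/2)},\qquad V_N=2F_{2N}-F_N$$

be the Fejér and de la Vallée Poussin kernels. Under Assumption 4.1.3′ we use

$$k(t)=t_0^{-1}\{V_N(y)-V_N(\pi-y)\},\qquad y=\arcsin(t/t_0),\quad|t|\leqslant t_0. \tag{9}$$

Recall that $\int_{-\pi}^{\pi}V_NT=T(0)$ for trigonometric polynomials $T$ of degree at most $N$, and that $|V_N(y)|\leqslant CN/(1+N^2y^2)$ on $[-\pi,\pi]$. Take $T(y)=q(t_0\sin y)\cos y$ and use $T(\pi-y)=-T(y)$. This gives

$$\int kq=q(0)\ \text{ if }\deg q<N,\qquad |k(t)|\leqslant\frac{CN}{1+N^2t^2}. \tag{10}$$

Both kernels satisfy $\int|k|\leqslant C$.

## 5 On Smoothness Conditions

### 5.1 On the Margin Assumption

**Lemma 5.1.1.** *Under Assumption 4.1.1, fix $\lambda$. The following hold, with a suitable $L$ in each conclusion.*

1. *If $\mathbb P\{0<H_\lambda(X,0)-\langle\lambda,g_l(X)\rangle\leqslant t\}\leqslant C_0t^\alpha$ for all $l$ and $t>0$, then Assumption 4.1.3(a) holds.*
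2. *Part (a) implies part (b) with $\beta=1+\alpha$.*
3. *Part (b) with $\beta>1$ implies part (a) with $\alpha=\min(\beta-1,1)$.*
4. *Let $J=1$ and $\tau=\langle\lambda,g_1(X)-g_0(X)\rangle$. Suppose that on some interval $(-t_1,0)$ the law of $\tau$ has a density with finite Hölder norm of order $s>0$. Then Assumption 4.1.3 holds with $\alpha=1$ and $\beta=s+2$.*

PROOF. For *1*, suppose $l=j_\lambda(x,t)\neq j_\lambda(x,0)$. Then $l>j_\lambda(x,0)$, so $l$ is not optimal at zero. Since it is optimal at $t$, its gap at zero lies in $(0,Jt]$.

For *2* and *3*, let $S(t)$ be the probability in (a). It is nondecreasing, and (5) gives

$$\int_0^tS(s)\,ds\leqslant\gamma(\lambda,t)-\gamma(\lambda)-t\,\mathbb Ej_\lambda(X,0)\leqslant J\int_0^tS(s)\,ds.$$

The right inequality proves *2*. Under (b), $q_\lambda$ is bounded on $[0,1]$, so its coefficients are bounded. Its first two coefficients are $\gamma(\lambda)$ and $\mathbb Ej_\lambda(X,0)$. The left inequality at $2t$ thus gives $tS(t)\leqslant Ct^{\min(\beta,2)}$ for $t\leqslant1/2$, which proves *3*.

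For *4*, we have $\mathbb Ej_\lambda(X,t)=\mathbb P(\tau\geqslant0)+\mathbb P(-t\leqslant\tau<0)$. Insert the Taylor expansion of the density at $0^-$ into (5). This proves the bounds for $t<t_1$, and enlarging $L$ extends them to $[0,1]$. ■

### 5.2 Regular Decision Boundaries

With several treatments, it is enough that a few coordinates of $X$ enter smoothly. The estimator does not need to know which ones. The nondegeneracy condition below is a quantitative form of the regular-point condition in Chernozhukov et al. (2018) and Feng et al. (2026a).

**Proposition 5.2.1.** *Let Assumption 4.1.1 hold, with $X=(U,W)$, $U\in\mathbb R^{d'}$ and $W$ arbitrary. Let $s\geqslant1$ be an integer and $\eta\in(0,1)$. Suppose that for every $w$:*

1. *Given $W=w$, $U$ has a density $f_w$ supported in the unit ball, and $\|f_w\|_{C^s(\mathbb R^{d'})}$ and $\|g_j(\cdot,w)\|_{C^{s+1}(\mathbb R^{d'})}$ are at most $1/\eta$.*
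2. *If $u\in\operatorname{supp}f_w$ and distinct treatments $j_0,\dots,j_q$, $q\geqslant1$, have scores within $\eta$ of $H_\lambda((u,w),0)$, then the matrix with rows $\nabla_u\langle\lambda,g_{j_i}-g_{j_0}\rangle$, $1\leqslant i\leqslant q$, has $q$ singular values of at least $\eta$.*

*Then Assumption 4.1.3 holds on a neighborhood of $\lambda$, with $\alpha=1$ and $\beta=s+2$.*

PROOF.

**step 1** Condition *2* persists for nearby weights with $\eta/2$ in place of $\eta$. By Lemma 5.1.1(3), it therefore suffices to bound the $C^{s+2}$ norm of $t\mapsto\mathbb E[H_\lambda(X,t)\mid W=w]$ on some $(-t_1,t_1)$, with $t_1$ and the bound depending only on $\eta,s,d',d,J,B$. All choices below depend only on these quantities.

Take a finite smooth partition of unity on the unit ball whose members have supports of diameter less than $\rho$. Consider a member $\chi$ whose support meets $\operatorname{supp}f_w$ at $u_0$. Let $j_0,\dots,j_q$ be the treatments within $\eta$ of the best at $u_0$. For small $\rho$ and $t_1$, no other treatment is optimal on $\operatorname{supp}\chi$ when $|t|<t_1$. If $q=0$, the contribution of $\chi$ is affine in $t$.

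**step 2** If $q\geqslant1$, put $z_i=\langle\lambda,g_{j_i}-g_{j_0}\rangle$ for $1\leqslant i\leqslant q$. Add $d'-q$ orthonormal linear forms orthogonal to their gradients at $u_0$. The resulting map $z$ has a derivative with smallest singular value at least $\eta$ at $u_0$. For small $\rho$, the $C^2$ bound and the inverse function theorem make it a diffeomorphism on the ball of radius $2\rho$ around $u_0$, with inverse bounded in $C^{s+1}$. The image of $\chi f_w$ is then a compactly supported density $F$, bounded in $C^s$.

Up to an affine function of $t$, the contribution of $\chi$ is

$$I(t)=\int G(z)F(z-tv)\,dz,$$

where $G(z)=\max(0,z_1,\dots,z_q)$ and $v=(j_1-j_0,\dots,j_q-j_0,0,\dots,0)$. Since $G$ is convex, $\partial_v^2G$ is a locally finite measure $\nu$. Hence $I''(t)=\int F(z-tv)\,d\nu(z)$, which has $s$ bounded continuous derivatives. Summing over the partition finishes the proof. ■

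## 6 Extrapolated Machine Learning Inference

### 6.1 Integrated Bounds for Indicator Functions

Write $e(x)=B\max_j|\hat g_j(x)-g_j(x)|$. With $\hat j=\hat j_\lambda(x,t)$, the loss and the regret of the plug-in rule are

$$\ell_\lambda(x,t)=H_\lambda(x,t)-\langle\lambda,g_{\hat j}(x)\rangle-t\hat j,\qquad R(\lambda,t)=\mathbb E\,\ell_\lambda(X,t).$$

**Lemma 6.1.1.** *For $|\lambda|\leqslant B$, we have $0\leqslant\ell_\lambda(x,t)\leqslant2e(x)$. If $\hat j_\lambda(x,t)\neq j_\lambda(x,t)$, then $H_\lambda(x,\cdot)$ has a kink in $[t-2e(x),t+2e(x)]$. Consequently*

$$\int_{\mathbb R}\ell_\lambda(x,t)\,dt\leqslant8Je(x)^2. \tag{11}$$

**Lemma 6.1.2.** *Let Assumptions 4.1.1, 4.1.2 and 4.1.3(a) hold, and let $h$ satisfy (8). For $\lambda\in\Lambda$,*

$$\sup_{t\in[h,2h]}\mathbb P\{\hat j_\lambda(X,t)\neq j_\lambda(X,0)\}\leqslant Ch^\alpha,\qquad \frac1h\int_h^{2h}R(\lambda,t)\,dt\leqslant C\varepsilon^2h^{-\theta}.$$

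PROOF OF LEMMA 6.1.1. Let $a_i(s)=\langle\lambda,g_i(x)\rangle+si$, $j=j_\lambda(x,t)$ and $l=\hat j_\lambda(x,t)$. Each estimated line is within $e(x)$ of the true one, so $0\leqslant a_j(t)-a_l(t)\leqslant2e(x)$.

If $l\neq j$, the two slopes differ by at least one. The lines therefore cross at some $s$ with $|s-t|\leqslant2e(x)$. Suppose that the stated interval has no kink. Then the envelope is affine on a slightly larger open interval, and it coincides there with every affine minorant that touches it. It equals $a_j$, which touches it at $t$. It then also equals $a_l$, which touches it at $s$. This contradicts $l\neq j$.

Thus $\ell_\lambda(x,\cdot)$ vanishes outside at most $J$ intervals of length $4e(x)$, which gives (11). ■

PROOF OF LEMMA 6.1.2. Let

$$A=\{j_\lambda(X,3h)\neq j_\lambda(X,0)\}\cup\{e(X)>h/4\}.$$

For $r<\infty$, Markov's inequality and (8) give $\mathbb P\{e>h/4\}\leqslant(4B\varepsilon/h)^r\leqslant h^\alpha$. For $r=\infty$ this probability is zero. Hence $\mathbb P(A)\leqslant Ch^\alpha$.

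Outside $A$ there is no kink in $(0,3h]$, and $[t-2e,t+2e]\subset[h/2,5h/2]$ for $t\in[h,2h]$. Lemma 6.1.1 then gives $\hat j_\lambda(X,t)=j_\lambda(X,t)=j_\lambda(X,0)$, which proves the first bound. By (11) and Hölder's inequality,

$$\int_h^{2h}R(\lambda,t)\,dt\leqslant8J\,\mathbb E[e^21_A]\leqslant C\varepsilon^2h^{\alpha(1-2/r)}=C\varepsilon^2h^{1-\theta}.\qquad■$$

### 6.2 Uniform Convergence of the Potential

**Theorem 6.2.1.** *Let Assumptions 4.1.1 to 4.1.3 hold, and use the kernel (8). Put*

$$\rho=\varepsilon\delta+h^\beta+\varepsilon^2h^{-\theta},\qquad \zeta=\delta+h+h^{\alpha/2}.$$

1. *$\mathbb E\sup_{\lambda\in\Lambda}|\hat\gamma(\lambda)-\gamma(\lambda)|\leqslant C(n^{-1/2}+\rho)$.*
2. *For each $\lambda\in\Lambda$, $\;\mathbb E\big|\sqrt n(\hat\gamma(\lambda)-\gamma(\lambda))-\mathbb G_n\psi_\lambda\big|\leqslant C(\sqrt n\rho+\zeta)$.*
3. *Let $P$ be fixed, while the first stage and the kernel vary with $n$. If $\delta\to0$ and $\sqrt n\rho\to0$, then*

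$$\sup_{\lambda\in\Lambda}\big|\sqrt n(\hat\gamma(\lambda)-\gamma(\lambda))-\mathbb G_n\psi_\lambda\big|=o_{\mathbb P}(1),\qquad \sup_{\lambda\in\Lambda}\mathbb P_n(\hat f_\lambda-\psi_\lambda)^2=o_{\mathbb P}(1). \tag{12}$$

*The choice $h=4B\varepsilon^{2/(\beta+\theta)}$ satisfies (8) whenever it is at most $1/3$, and gives $\rho\leqslant C(\varepsilon\delta+\varepsilon^\kappa)$.*

**Theorem 6.2.2.** *Let Assumptions 4.1.1, 4.1.2 with $r=2$, and 4.1.3′ hold, and use the kernel (9). The three conclusions of Theorem 6.2.1 hold with*

$$\rho=\varepsilon\delta+2^{-N}+N\varepsilon^2,\qquad \zeta=\delta+\varepsilon^{1/4}+N^{-1/2}.$$

*The choice $N=\lceil2\log_2(2/\varepsilon)\rceil$ gives $\rho\leqslant C(\varepsilon\delta+\varepsilon^2\log(2/\varepsilon))$.*

By Lemma 5.1.1, the hypotheses of Theorem 6.3.1 in Feng (2025) fall under the case $(r,\alpha,\beta)=(\infty,1,2)$. There (7) has the same expansion as his estimator. When $\beta=1+\alpha$, the exponent $\kappa$ is the one in (4). For $\alpha=1$, the requirement $\sqrt n\varepsilon^\kappa\to0$ reads

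$$\varepsilon=o\big(n^{-1/4-1/(2r\beta)}\big).$$

For all $\beta>2$ and $r<\infty$, this is weaker than the condition $o(n^{-1/4-1/(4r)})$ given by (4).

The kernels can be chosen without knowing $\varepsilon$. Suppose $\delta\to0$ and $\sqrt n\varepsilon\delta\to0$. If $\varepsilon=O(n^{-a})$ for some $a>1/(2\kappa)$, then $h=n^{-1/(2\beta)}/\log n$ gives (12). In the analytic case, $N=\lceil\log_2n\rceil$ gives (12) whenever $\varepsilon=o(n^{-1/4}(\log n)^{-1/2})$.

By (12), the sample variance of $\hat f_\lambda$ is consistent for $\operatorname{Var}\psi_\lambda$. Wald intervals are therefore asymptotically exact when this variance is positive. The proof is uniform over first stages, so (12) also holds if Assumption 4.1.2 holds only with probability tending to one. Averaging over a fixed number of folds gives the cross-fitted version. Under full observability, the same proof applies with $\hat\Gamma_j=\Gamma_j=Y_j$ and $\delta=0$.

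PROOF OF THEOREMS 6.2.1 AND 6.2.2.

**step 1** We decompose the error. Since

$$\mathbb E(\hat\Gamma_j\mid X)-g_j=(\hat g_j-g_j)(1-p_j/\hat p_j),$$

the Cauchy–Schwarz inequality gives

$$P\hat\xi_{\lambda,t}=\gamma(\lambda,t)-R(\lambda,t)+b(\lambda,t),\qquad|b(\lambda,t)|\leqslant C\varepsilon\delta. \tag{13}$$

Hence

$$\hat\gamma(\lambda)-\gamma(\lambda)=n^{-1/2}\mathbb G_n\hat f_\lambda+\Delta_1-\Delta_2+\Delta_3, \tag{14}$$

where

$$\Delta_1=\int k(t)\gamma(\lambda,t)\,dt-\gamma(\lambda),\qquad \Delta_2=\int k(t)R(\lambda,t)\,dt,\qquad|\Delta_3|\leqslant C\varepsilon\delta.$$

**step 2** We show that $|\Delta_1|+|\Delta_2|\leqslant C\rho$ on $\Lambda$. For the kernel (8), $\int kq_\lambda=q_\lambda(0)=\gamma(\lambda)$. Thus $|\Delta_1|\leqslant L(2h)^\beta\int|k|$. Since $|k|\leqslant C/h$, Lemma 6.1.2 gives $|\Delta_2|\leqslant C\varepsilon^2h^{-\theta}$.

For the kernel (9), Cauchy's estimates show that the Taylor polynomial of degree $N-1$ approximates $\gamma(\lambda,\cdot)$ within $2L\,2^{-N}$ on $[-t_0,t_0]$. By (10), $|\Delta_1|\leqslant C2^{-N}$. By (10) and (11), $|\Delta_2|\leqslant CN\varepsilon^2$.

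**step 3** We compare the scores. We have

$$\hat\Gamma_j-\Gamma_j=(\hat g_j-g_j)\Big(1-\frac{1(D=j)}{\hat p_j}\Big)+1(D=j)(Y-g_j)\Big(\frac1{\hat p_j}-\frac1{p_j}\Big),$$

which has $L^2$ norm at most $C(\varepsilon+\delta)$. Also $\mathbb E(|\Gamma_j|^2\mid X)\leqslant C$. Therefore

$$\|\hat\xi_{\lambda,t}-\psi_\lambda\|_2\leqslant C\big(\varepsilon+\delta+|t|+\mathbb P\{\hat j_\lambda(X,t)\neq j_\lambda(X,0)\}^{1/2}\big). \tag{15}$$

Let $\sigma(t)$ be the supremum of the left side over $\Lambda$. We claim that

$$\int|k(t)|\,\sigma(t)\,dt\leqslant C\zeta. \tag{16}$$

For (8), this follows from Lemma 6.1.2 and $\varepsilon\leqslant h$.

For (9), $\partial_t^2\gamma$ is bounded on $[-t_0,t_0]$. Each kink raises the slope of the envelope by at least one. By (5), the probability of a kink in $[-s,s]$ is thus at most $Cs$ for every $s>0$. If $\hat j_\lambda(X,t)\neq j_\lambda(X,0)$ and $e(X)\leqslant\sqrt\varepsilon$, Lemma 6.1.1 gives a kink within $|t|+2\sqrt\varepsilon$ of zero. Since $\mathbb P\{e>\sqrt\varepsilon\}\leqslant B^2\varepsilon$, we get

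$$\sigma(t)\leqslant C(\delta+\varepsilon^{1/4}+|t|^{1/2}).$$

By (10), $\int|k(t)||t|^{1/2}dt\leqslant CN^{-1/2}$. This proves (16).

Minkowski's inequality now gives $\mathbb E|\mathbb G_n(\hat f_\lambda-\psi_\lambda)|\leqslant\|\hat f_\lambda-\psi_\lambda\|_2\leqslant C\zeta$. With (14), this proves *2*.

**step 4** We make the bounds uniform in $\lambda$. Each set $\{x:\hat j_\lambda(x,t)=j\}$ is defined by $J$ affine inequalities in $\hat g(x)$. These sets form a VC class with index bounded in terms of $J$ and $d$, and the same holds for $j_\lambda$. The functions $\langle\lambda,\hat\Gamma_j\rangle+tj$ lie in a vector space of dimension at most $d+1$.

Polynomial covering bounds are preserved by finite sums and products. Lemma T.1.1 therefore applies to $\{\hat\xi_{\lambda,t}\}$, to $\{\psi_\lambda\}$ and to their differences, over $|\lambda|\leqslant B$ and $|t|\leqslant1$. The envelope is $C(1+|Y|)$, and the constants do not depend on the first stage. Its first bound gives

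$$\mathbb E\sup_{|\lambda|\leqslant B}|\mathbb G_n\hat f_\lambda|\leqslant C, \tag{17}$$

which proves *1*. Apply its other two bounds at each $t$ and integrate against $|k|$. By (16) and the Cauchy–Schwarz inequality,

$$\mathbb E\sup_{\Lambda}|\mathbb G_n(\hat f_\lambda-\psi_\lambda)|\leqslant C(\zeta^{1/2}+\omega_n^{1/4}),\qquad \mathbb E\sup_\Lambda\{\mathbb P_n(\hat f_\lambda-\psi_\lambda)^2\}^{1/2}\leqslant C(\zeta+\omega_n^{1/2}).$$

Here $\omega_n\to0$ does not depend on the first stage. The hypotheses of *3* imply $\zeta\to0$, so *3* follows. The stated choice of $h$ is admissible because $2/(\beta+\theta)\leqslant r/(r+\alpha)$. ■

The integration idea also improves the theory of the original estimator. On average over the weights, it needs no margin assumption, and the rate $o(n^{-1/4})$ is needed only in root mean square. In the setting of Feng (2025), the separation condition below holds if the scalar mean outcomes are bounded away from zero.

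**Proposition 6.2.3.** *Let Assumptions 4.1.1 and 4.1.2 hold with $r=2$, and let $|g_j(x)-g_l(x)|\geqslant1/B$ for $j\neq l$. Then*

$$\int_{|\lambda|\leqslant B}\mathbb E\big|\sqrt n(\mathbb P_n\hat\xi_{\lambda,0}-\gamma(\lambda))-\mathbb G_n\psi_\lambda\big|\,d\lambda\leqslant C\big(\sqrt n(\varepsilon^2+\varepsilon\delta)+\sqrt\varepsilon+\delta\big).$$

PROOF. If $\hat j_\lambda(x,0)\neq j_\lambda(x,0)$, then $|\langle\lambda,g_j(x)-g_l(x)\rangle|\leqslant2e(x)$ for some $j\neq l$. For fixed $x$, this confines $\lambda$ to slabs of total volume at most $Ce(x)$. By Fubini's theorem,

$$\int R(\lambda,0)\,d\lambda\leqslant C\varepsilon^2,\qquad\int\mathbb P\{\hat j_\lambda(X,0)\neq j_\lambda(X,0)\}\,d\lambda\leqslant C\varepsilon.$$

Now use (13), (15) and the Cauchy–Schwarz inequality. ■

### 6.3 The Constrained Value

Write $g_j=(g_j^0,g_j^1)$, where the scalar $g_j^0$ is welfare and $g_j^1\in\mathbb R^{d-1}$ lists the costs. For a budget vector $c$, let

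$$v(c)=\sup_{\phi\in\Phi}\Big\{\mathbb E\sum_j\phi_jg_j^0\;:\;\mathbb E\sum_j\phi_jg_j^1\leqslant c\Big\}.$$

Put $\lambda_\mu=(1,-\mu)$. Suppose that some $\phi$ satisfies all constraints strictly (Slater's condition). Lagrangian duality then gives

$$v(c)=\min_{\mu\geqslant0}\{\gamma(\lambda_\mu)+\langle\mu,c\rangle\},$$

with a nonempty set $M(c)$ of minimizers; see, for example, Theorem 4.2.1 in Feng (2025). Fix a compact set $M\subset\mathbb R^{d-1}_+$ on which $|\lambda_\mu|\leqslant B$, and define

$$\hat v(c)=\inf_{\mu\in M}\{\hat\gamma(\lambda_\mu)+\langle\mu,c\rangle\}.$$

This problem has dimension $d-1$ and need not be convex. Let $\hat\mu(c)$ solve it within $1/n$.

**Theorem 6.3.1.** *Let $\mathcal C$ be a compact set of budgets satisfying Slater's condition, with $M(c)\subset M$ for all $c\in\mathcal C$. Let the hypotheses of part 3 of Theorem 6.2.1 or 6.2.2 hold for*

$$\Lambda=\Big\{\lambda_\mu:\mu\in M,\ \operatorname{dist}\Big(\mu,\bigcup_{c\in\mathcal C}M(c)\Big)\leqslant\eta\Big\}$$

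*with some $\eta>0$. Then, for each $c\in\mathcal C$,*

$$\sqrt n\,(\hat v(c)-v(c))=\inf_{\mu\in M(c)}\mathbb G_n\psi_{\lambda_\mu}+o_{\mathbb P}(1). \tag{18}$$

*If each $M(c)$ is a singleton, (18) holds uniformly on $\mathcal C$, and $\sqrt n(\hat v-v)$ converges weakly in $\ell^\infty(\mathcal C)$ to a centered Gaussian process. In that case the sample variance of $\hat f_{\lambda_{\hat\mu(c)}}$ is consistent for the limiting variance at $c$.*

PROOF.

**step 1** We prove consistency of the multipliers. For all $|\lambda|\leqslant B$, we have $R(\lambda,t)\leqslant2B\varepsilon$ and $|\gamma(\lambda,t)-\gamma(\lambda)|\leqslant J|t|$. Both kernels satisfy $\int|tk(t)|\,dt\to0$. By (14) and (17), $\sup_{|\lambda|\leqslant B}|\hat\gamma-\gamma|=o_{\mathbb P}(1)$.

The function $Q(\mu,c)=\gamma(\lambda_\mu)+\langle\mu,c\rangle-v(c)$ is continuous and nonnegative on $M\times\mathcal C$. It vanishes exactly when $\mu\in M(c)$, and $\sup_cQ(\hat\mu(c),c)=o_{\mathbb P}(1)$. Compactness gives $\operatorname{dist}(\hat\mu(c),M(c))=o_{\mathbb P}(1)$ for each $c$. If the multipliers are unique, they have a compact graph and so depend continuously on $c$. The convergence is then uniform.

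**step 2** We prove equicontinuity. Let $\lambda,\lambda'\in\Lambda$ with $t=2B|\lambda-\lambda'|\leqslant1$. Suppose $j=j_\lambda(x,0)<l=j_{\lambda'}(x,0)$. Then $\langle\lambda,g_j(x)-g_l(x)\rangle\leqslant t$, and hence $j_\lambda(x,t)\neq j$. This event has probability at most $Ct^\alpha$, where $\alpha=1$ in the analytic case. The case $j>l$ is symmetric. Thus

$$\|\psi_\lambda-\psi_{\lambda'}\|_2\leqslant C\big(|\lambda-\lambda'|+|\lambda-\lambda'|^{\alpha/2}\big).$$

Take any $a_n\to0$. By Lemma T.1.1, both $|\mathbb G_n(\psi_\lambda-\psi_{\lambda'})|$ and $\mathbb P_n(\psi_\lambda-\psi_{\lambda'})^2$ are $o_{\mathbb P}(1)$ uniformly over pairs in $\Lambda$ with $|\lambda-\lambda'|\leqslant a_n$.

**step 3** Evaluate the sample objective at the points of $M(c)$ and use (12). This gives "$\leqslant$" in (18). For the reverse inequality, $Q\geqslant0$ and steps 1 and 2 give

$$\begin{aligned}\sqrt n(\hat v(c)-v(c))&\geqslant\sqrt n(\hat\gamma-\gamma)(\lambda_{\hat\mu(c)})-n^{-1/2}\\&=\mathbb G_n\psi_{\lambda_{\hat\mu(c)}}+o_{\mathbb P}(1)\geqslant\inf_{\mu\in M(c)}\mathbb G_n\psi_{\lambda_\mu}+o_{\mathbb P}(1).\end{aligned}$$

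With unique multipliers, all remainders are uniform in $c$. The class $\{\psi_\lambda\}$ has polynomial covering numbers and a square-integrable envelope, so it is Donsker. Variance consistency follows from the second part of (12), step 2 and the law of large numbers. ■

## 7 On Lower Bounds

### 7.1 Values and Rules

Take $d=1$, $\Lambda=\{1\}$ and $X=(U,W)\in[-\frac12,\frac12]\times[0,1)$. We write $\gamma_P(t)$ for $\gamma(1,t)$ under $P$. For a first stage $(\hat g,\hat p)$, the *smooth model* $\mathcal P$ consists of all laws satisfying Assumptions 4.1.1 to 4.1.3. The *analytic model* uses $r=2$ and Assumption 4.1.3′ instead. The minimax risk is

$$\mathfrak M_n=\sup_{(\hat g,\hat p)}\ \inf_T\ \sup_{P\in\mathcal P}\ \mathbb E_P|T-\gamma_P(0)|,$$

where $T$ may use the sample, the first stage and all model constants. We assume that $B\geqslant2(J+1)$ and that $L$ exceeds a constant depending only on $J$ and $\beta$.

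**Theorem 7.1.1.** *In the smooth model, let $\alpha=1$ or $\alpha=\beta-1$, and put $\varrho=\varepsilon^\kappa$. In the analytic model, put $\varrho=\varepsilon^2\log(2/\varepsilon)$. With constants independent of $n,\varepsilon,\delta$,*

$$\mathfrak M_n\asymp n^{-1/2}+\varepsilon\delta+\varrho.$$

*Let $\delta\to0$. Estimators satisfying (2) uniformly over $\mathcal P$ exist for every sequence of first stages if and only if $\sqrt n(\varepsilon\delta+\varrho)\to0$.*

By Lemma 5.1.1(3), these values of $\alpha$ include the one implied by smoothness $\beta$ alone, for every $\beta>1$. The lower bounds also apply to constrained problems, since constraints may be slack.

**Theorem 7.1.2.** *In the smooth model with $\alpha=1$, and in the analytic model, there is a first stage with $\hat p=p$ for which every data-dependent $\hat\phi\in\Phi$ satisfies*

$$\sup_{P\in\mathcal P}\ \mathbb E_P\Big[\gamma_P(0)-\int\sum_j\hat\phi_jg_j\,dP\Big]\geqslant\frac1{16}\varepsilon^{2r/(r+1)}.$$

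When $\hat p=p$, the bias of the doubly robust evaluation of a rule equals minus its regret. For $r=2$, no choice of rule can therefore reduce that bias below the order $\varepsilon^{4/3}$.

### 7.2 Hidden Signs

In all constructions, treatment $0$ gives $Y=0$ and treatment $j\geqslant2$ gives $Y=-J-j$. Treatment $1$ gives $Y\in\{-1,1\}$ with mean $\tau(X)$. Thus $\gamma_P(t)=\mathbb E(\tau(X)+t)_+$ for $|t|\leqslant1$. We take $\hat g_j=g_j$ for $j\neq1$ and $\hat p_j=\bar p:=1/(J+1)$. Unless stated otherwise, $X$ is uniform and $p_j=\bar p$.

**Lemma 7.2.1.** *Let $Q_+,Q_-$ be conditional laws of $(D,Y)$ given $U$. Let $\bar P$ have uniform $X$ and conditional law $(Q_++Q_-)/2$. For each $\eta>0$ there is a finite family $(P_s)$ such that:*

1. *Under $P_s$, $X$ is uniform and $(D,Y)$ has conditional law $Q_{S_s(W)}$, where $S_s(W)$ is a fair sign.*
2. *The average of the laws $P_s^{\otimes n}$ is within $\eta$ of $\bar P^{\otimes n}$ in total variation.*

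*If $\gamma_{P_s}(0)-\gamma_{\bar P}(0)=\Delta$ for all $s$, every estimator has risk at least $(1-\eta)|\Delta|/4$ under $\bar P$ or some $P_s$.*

PROOF. Split $[0,1)$ into $m$ equal cells. For $s\in\{-1,1\}^m$, let $S_s$ equal $s_i$ on the first half of cell $i$ and $-s_i$ on the second half. Draw $s$ uniformly.

With probability at least $1-n^2/(2m)$, the points $W_1,\dots,W_n$ lie in distinct cells. Given such covariates, their signs are independent and fair, so the data have the same conditional law as under $\bar P$. Taking $m$ large proves *2*.

Let $E=\{|T-\gamma_{\bar P}(0)|\geqslant|\Delta|/2\}$. The probability of $E$ under $\bar P$ and that of its complement under the mixture sum to at least $1-\eta$. This gives the risk bound. ■

PROOF OF THEOREM 7.1.1. The upper bounds and the "if" statement follow from parts *1* and *2* of Theorems 6.2.1 and 6.2.2. If the proposed $h$ exceeds $1/3$, then $\varepsilon$ is bounded below and $T=0$ suffices. For the lower bounds we treat the three terms separately. The model grows with $\varepsilon$, so we may assume that $\varepsilon$ is below a small constant.

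**step 1** The term $n^{-1/2}$. Let $\tau=\hat g_1=\frac12+\frac14\operatorname{sign}U$. Give $U$ either density $1$ or density $1+\operatorname{sign}(u)/(2\sqrt n)$. Both potentials are affine on $[-\frac14,1]$ and no kink lies in $(0,1]$, so both laws belong to every model. The values differ by $1/(8\sqrt n)$. The Kullback–Leibler divergence of the samples is at most $1/4$, so their total variation distance is below $1/2$. The last argument of Lemma 7.2.1 applies.

**step 2** The term $\varepsilon\delta$. Let $\hat g_1=\frac12$, $a=\varepsilon/8$ and $b=\delta/2$. Define $Q_\pm$ by

$$p_1=\bar p(1\pm b),\qquad p_0=\bar p(1\mp b),\qquad\tau=\frac12\pm\frac a{1\pm b}.$$

Averaging over the sign gives $p_1=\bar p$ and $p_1\tau=\bar p/2$. The first stage is therefore exact under $\bar P$. Under $P_s$ its errors are at most $\varepsilon$ and $\delta$, and $\tau\geqslant\frac14$. All these laws belong to the models, as in step 1. Finally $\Delta=-ab/(1-b^2)$, so $|\Delta|\geqslant\varepsilon\delta/16$.

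**step 3** The term $\varepsilon^\kappa$ when $\alpha=\beta-1$. Let $h=\varepsilon^{r/(r+\alpha)}$. On $\{|U|\leqslant h^\alpha/2\}$ put $\hat g_1=0$, and let $\tau=\pm h$ under $Q_\pm$. Elsewhere put $\tau=\hat g_1=\frac12$.

The $L^r$ error under $P_s$ is $h^{1+\alpha/r}=\varepsilon$. The probability in Assumption 4.1.3(a) is zero under $\bar P$, and it is $\frac12h^\alpha1(t\geqslant h)\leqslant t^\alpha$ under $P_s$. Part (b) follows from Lemma 5.1.1(2). Here $\Delta=h^{1+\alpha}/2=\varepsilon^\kappa/2$.

**step 4** The remaining cases use one construction. Let $w$ be smooth and supported in $(-\frac12,\frac12)$, with $|w'|\leqslant\frac12$ and $w(0)=a>0$. Put $\hat g_1=U$, and let $\tau=U\pm w(U)$ under $Q_\pm$.

Under $\bar P$ we have $\tau=U$ and $\gamma_{\bar P}(t)=\frac12(\frac12+t)^2$ for $|t|\leqslant\frac12$. So $\bar P$ lies in the analytic model and in every smooth model with $\alpha=1$. The maps $u\mapsto u\pm w(u)$ are increasing bijections of $[-\frac12,\frac12]$. Under $P_s$, $\tau$ has density at most $2$, so Assumption 4.1.3(a) holds with $\alpha=1$. Moreover,

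$$\Delta=\frac12\int(|w(u)|-|u|)_+\,du\geqslant\frac12\int\Big(a-\frac32|u|\Big)_+du=\frac{a^2}3. \tag{19}$$

It remains to choose $w$ so that $\|w\|_r\leqslant\varepsilon$ and $\gamma_{P_s}$ is regular.

**step 5** Let $\alpha=1$ and $\beta\geqslant2$, so that $\theta=2/r$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\leqslant\chi\leqslant1=\chi(0)$. Put

$$h=\tfrac14\varepsilon^{2/(\beta+\theta)},\qquad a=c_0h^{\beta/2},\qquad w(u)=a\chi(u/h).$$

Take $c_0\leqslant\frac12$ with $c_0\|\chi'\|_\infty\leqslant\frac12$. Then $b:=a/h\leqslant c_0$, $\;|w'|\leqslant\frac12$ and $\|w\|_r\leqslant a(2h)^{1/r}\leqslant\varepsilon$.

A change of variables gives $\gamma_{P_s}(t)-\gamma_{\bar P}(t)=h^2\Psi(t/h,b)$, where

$$\Psi(z,b)=\int_{-2}^2\Big[\frac{(y+b\chi(y)+z)_++(y-b\chi(y)+z)_+}2-(y+z)_+\Big]dy.$$

The increasing maps $y\mapsto y\pm b\chi(y)$ preserve $(-1,1)$ and are the identity outside it. Hence $\Psi=0$ for $|z|\geqslant1$. For $|z|<2$, each of the three terms is the integral of a smooth function from its unique zero to $2$. That zero is smooth in $(z,b)$ by the implicit function theorem. Thus $\Psi$ is smooth on $\mathbb R\times[-c_0,c_0]$. It is even in $b$ and vanishes at $b=0$, so $|\partial_z^i\Psi|\leqslant C_ib^2$ for every $i$.

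Subtract from $\Psi(\cdot,b)$ its Taylor polynomial of degree $\lceil\beta\rceil-1$ at zero. The remainder is at most $Cb^2z^{\lceil\beta\rceil}$ in absolute value for $0\leqslant z\leqslant1$, and at most $Cb^2z^{\lceil\beta\rceil-1}$ for $z\geqslant1$. Both bounds are at most $Cb^2z^\beta$. Since $h^2b^2(t/h)^\beta=c_0^2t^\beta$, Assumption 4.1.3(b) holds under $P_s$. By (19), $\Delta\geqslant c_0^2h^\beta/3$, which is a constant multiple of $\varepsilon^\kappa$.

**step 6** For the analytic model, take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $[-\frac38,\frac38]$. Put

$$N=\tfrac12\log(1/\varepsilon),\qquad a=\varepsilon\sqrt{N/\pi},\qquad w(u)=a\chi(u)\frac{\sin Nu}{Nu}.$$

Then $\|w\|_2^2\leqslant a^2\pi/N=\varepsilon^2$. For small $\varepsilon$ we have $|w'|\leqslant\frac12$ and $ae^N\leqslant\frac1{16}$.

Let $z\in\mathbb C$ with $|z|<\frac14$. On the circle $|y|=\frac38$,

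$$\Big|a\frac{\sin Ny}{Ny}\Big|\leqslant ae^N<|y+z|.$$

By Rouché's theorem, $y\pm a\sin(Ny)/(Ny)+z$ has exactly one zero $y_\pm(z)$ inside this circle, counted with multiplicity. This zero is holomorphic in $z$ and real for real $z$. For real $|t|<\frac14$,

$$\gamma_{P_s}(t)=\frac12\sum_\pm\int_{y_\pm(t)}^{1/2}\big(u\pm w(u)+t\big)\,du.$$

Integrate along the segment from $y_\pm(z)$ to $\frac38$, with $w(u)$ replaced by $a\sin(Nu)/(Nu)$, and then along the real axis. This extends $\gamma_{P_s}$ holomorphically to $|z|<\frac14$, with an absolute bound. So Assumption 4.1.3′ holds. By (19), $\Delta\geqslant\varepsilon^2\log(1/\varepsilon)/(6\pi)$. This completes the risk bound.

**step 7** Suppose that $T$ satisfies (2) uniformly. In each construction of steps 2 to 6, $\psi_1$ is bounded and its variance is bounded away from zero. Its variance $\sigma^2$ under $P_s$ does not depend on $s$. Let $Z$ be standard normal. By the Berry–Esseen theorem,

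$$\bar P^{\otimes n}\{T\leqslant\gamma_{\bar P}(0)\}\to\tfrac12,\qquad \max_s\big|P_s^{\otimes n}\{T\leqslant\gamma_{\bar P}(0)\}-\mathbb P(Z\leqslant-\sqrt n\Delta/\sigma)\big|\to0.$$

Lemma 7.2.1 with $\eta=1/n$ forces $\sqrt n\Delta\to0$ in each construction. This proves the "only if" statement. ■

PROOF OF THEOREM 7.1.2. Let $h=\frac12\varepsilon^{r/(r+1)}$ and $\hat g_1=U1(|U|>h)$. Under $Q_\pm$, let $\tau=\pm|U|$ on $\{|U|\leqslant h\}$ and $\tau=U$ elsewhere. Under every $P_s$, $\tau$ is uniform on $[-\frac12,\frac12]$, and the $L^r$ error is at most $h(2h)^{1/r}\leqslant\varepsilon$. Hence $P_s\in\mathcal P$.

Use $m\geqslant2n$ cells, draw $s$ uniformly, and draw a new point $X_0=(U_0,W_0)$. With probability at least $\frac12$, independently of $U_0$, the cell of $W_0$ contains no sample point. On that event its sign is fair given $X_0$ and the data. The loss at $X_0$ is at least $\tau_+-\hat\phi_1\tau\geqslant0$, whose conditional mean is then $|U_0|/2$ if $|U_0|\leqslant h$. The average regret is therefore at least

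$$\tfrac14\,\mathbb E\big[|U_0|1(|U_0|\leqslant h)\big]=\frac{h^2}4=\frac1{16}\varepsilon^{2r/(r+1)}.\qquad■$$

## T Technical addendum

### T.1 A maximal inequality

All function classes in this paper are indexed, jointly measurably, by compact subsets of Euclidean spaces. Their suprema are therefore measurable after completion. The following is a standard consequence of chaining.

**Lemma T.1.1.** *Let $\mathcal F$ be such a class, with envelope $F\in L^2(P)$. Suppose that its $L^2(Q)$ covering numbers at radius $u\|F\|_{Q,2}$ are at most $(A/u)^\nu$, for all $u\in(0,1]$ and all finitely supported $Q$. Put*

$$\sigma^2=\sup_{f\in\mathcal F}Pf^2,\qquad\omega_n=\inf_{a>0}\big\{a^2n^{-1/2}+PF^21(F>a)\big\}.$$

*Then $\omega_n\to0$. With $C$ depending only on $A$, $\nu$ and an upper bound for $\|F\|_2$,*

$$\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\leqslant C,\qquad\mathbb E\sup_{\mathcal F}\mathbb P_nf^2\leqslant C(\sigma^2+\omega_n),\qquad\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\leqslant C(\sigma^2+\omega_n)^{1/4}.$$

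PROOF. Let $\sigma_n^2=\sup_{\mathcal F}\mathbb P_nf^2$ and $\|F\|_n^2=\mathbb P_nF^2$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives

$$\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\leqslant C\,\mathbb E\Big[\|F\|_n\int_0^{\sigma_n/\|F\|_n}\sqrt{1+\nu\log(A/u)}\,du\Big].$$

The integral is at most $C(\sigma_n/\|F\|_n)^{1/2}$. By the Cauchy–Schwarz and Jensen inequalities, the right side is at most $C\|F\|_2^{1/2}(\mathbb E\sigma_n^2)^{1/4}$. Since $\sigma_n\leqslant\|F\|_n$, the first bound follows.

The class $\{f^21(F\leqslant a)\}$ obeys the same covering bound with the constant envelope $2a^2$. Applying the displayed inequality to it gives

$$\mathbb E\sigma_n^2\leqslant\sigma^2+Ca^2n^{-1/2}+PF^21(F>a).$$

This proves the second bound, and with it the third. Taking $a=n^{1/8}$ shows that $\omega_n\to0$. ■
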